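# The Price of Teaching Easy Examples First: Tight Bounds for Curriculum Learning in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinshall, Cohen and Amir (2018) proved that one step of stochastic gradient descent on the linear regression loss gains more from an easy example than from a hard one, and they train from easy to hard. We determine how much faster than the best easy-first curriculum training can be. In dimension $d$, at any fixed accuracy, the answer is a factor of $\Theta(\sqrt d)$. We construct a training set on which every easy-first curriculum needs $\Omega(d^2)$ steps, whatever its pacing, example weights and learning rate decay, while presenting the hard examples first takes $O(d^{3/2})$ steps. No training set has a gap of larger order. The reverse order has no such weakness: a simple rule that fades out the hard examples is within a logarithmic factor of the best curriculum on every training set. Finally, we find the exact order of the largest gain of an easy-first curriculum over the best fixed weighting of the examples.

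## 1. Introduction

A teacher who knows which exercises are hard must still decide when to assign them. The customary answer is to leave them for last, and curriculum learning carries this custom over to machines (Bengio et al., 2009). Its record is mixed. It provably helps in some non-convex problems (Abbe et al., 2023), but on standard image benchmarks the order often matters little (Wu et al., 2021).

Weinshall et al. (2018) gave the custom a basis in linear regression. They defined the ideal difficulty of an example as its loss under the optimal hypothesis, and showed that the expected progress of one step of stochastic gradient descent (SGD) decreases with it. Weinshall & Amir (2020) extended this to the hinge loss. These results compare single steps. They do not say how a complete easy-first run compares with the best possible run.

It is known that easy-first need not be optimal. The closest result is that of Song et al. (2015), who consider a clean and a noisy gradient oracle for one strongly convex objective. They show that under the learning rate $c/t$, the better order depends on $c$. Schedules have also been analyzed in a teacher–student model (Saglietti et al., 2022), in multitask regression (Xu & Tewari, 2022), and together with learning rates in a diffusion model of training (Wen et al., 2026). Elgaar & Amiri (2026) connect the ideal difficulty to gradient variance. To our knowledge, no earlier work bounds the loss from the easy-first order over all regression problems, or separates this order from the optimum by a polynomial factor once weights and learning rates are tuned. The tuning is the obstacle to such a separation. A curriculum that ends on noisy examples can weight them down, average out their noise with small steps, or discard them.

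In Section 2 we prove upper bounds that hold for every training set. In Section 3 we construct training sets that attain them. Let $\varepsilon$ be the target squared error and $L=\ln(1/\varepsilon)$. The results are as follows.

(i) The best easy-first curriculum is at most $O(L+\sqrt{dL})$ times slower than the best curriculum (Theorem 2). It can be $\Omega(\sqrt d)$ times slower (Theorem 3, the main result).

(ii) An explicit hard-first rule is never more than $O(\log(d/\varepsilon))$ times slower than the best curriculum (Theorem 1). It tolerates inexact scores, such as those transferred from another model.

(iii) The largest speed-up of an easy-first curriculum over the best fixed weighting is $\Theta(L+\sqrt{dL})$ (Theorems 2 and 4).

## 2. Theoretical analysis

Section 2.1 sets up the model. Section 2.2 compares an arbitrary curriculum with two simple ones.

### 2.1 Notations and definitions

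Training point $i$ consists of a unit vector $x_i\in\mathbb R^d$ and a difficulty $\Psi_i\ge0$. There are finitely many points, and their inputs span $\mathbb R^d$. Whenever point $i$ is presented, its label is $x_i^\top\bar w\pm\Psi_i$ with a fresh fair sign. Thus $\bar w$ is the optimal hypothesis, and $\Psi_i^2$ is the ideal difficulty score.

This is the symmetric label model of Weinshall et al. (2018), without their assumption that input and difficulty are independent. Corollary 3 covers the independent case. Inputs of other lengths can be rescaled together with their labels, in which case $\Psi_i$ denotes the rescaled difficulty.

At time $t$ the learner receives point $i_t$ with label $y_t$ and computes

$$w_t=w_{t-1}-\eta_t\,(x_{i_t}^\top w_{t-1}-y_t)\,x_{i_t},\qquad 0\le\eta_t\le1. \tag{1}$$

The step $\eta_t=1$ fits the presented example exactly. We write $v_t=w_t-\bar w$.

**Definition 1 (Curriculum).** A curriculum of length $T$ is a sequence of independent random pairs $(i_t,\eta_t)$, $t=1,\dots,T$, which is also independent of the label signs. It *reaches accuracy* $\varepsilon$ if $\mathbb E\|v_T\|^2\le\varepsilon$ whenever $\|v_0\|\le1$.

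The laws of the pairs may depend on $t$ and on all inputs and difficulties. In particular, every deterministic order is allowed. Let $n_i$ be the expected number of presentations of point $i$. Define its *weight* at time $t$ and its accumulated weight by

$$r_{t,i}=\mathbb E[\eta_t\mathbf 1\{i_t=i\}],\qquad R_i(t)=\sum_{s\le t}r_{s,i}.$$

Note that $\sum_i r_{t,i}\le1$. Put $H_t=\sum_i r_{t,i}x_ix_i^\top$ and $G=\sum_tH_t$.

**Definition 2 (Order).** Consider the points with $R_i(T)>0$. A curriculum is *easy-first* if

$$\frac{R_i(t)}{R_i(T)}\ge\frac{R_j(t)}{R_j(T)}\quad\text{for all } t,\text{ whenever }\Psi_i<\Psi_j .$$

It is *hard-first* if the reverse inequalities hold. It is *stationary* if equality holds for all pairs of points.

In an easy-first curriculum, an easier point has always received at least as large a fraction of its training as a harder one. This holds whenever the ratio $r_{t,j}/r_{t,i}$ of hard to easy weight is nondecreasing in $t$. The class therefore contains the Stochastic Curriculum Learning of Weinshall et al., with any preset pacing and learning rate schedule. It also permits discarding points, reweighting them, and ordering equally difficult points arbitrarily. A stationary curriculum is SGD on one fixed weighted objective, with any learning rate schedule.

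Throughout, $0<\varepsilon\le1/16$ and $L=\ln(1/\varepsilon)$, and all implied constants are absolute. Let $T_{\rm opt}$ be the least length of a curriculum that reaches accuracy $\varepsilon$. Define $T_{\rm easy}$, $T_{\rm hard}$ and $T_{\rm stat}$ in the same way within the three classes. Both $T_{\rm easy}$ and $T_{\rm hard}$ lie between $T_{\rm opt}$ and $T_{\rm stat}$.

### 2.2 Bounds for every training set

Let $M_t=(I-\eta_Tx_{i_T}x_{i_T}^\top)\cdots(I-\eta_tx_{i_t}x_{i_t}^\top)$ and $M_{T+1}=I$. We call $M=M_1$ the *linear part* of the run. With $c_t=\eta_tM_{t+1}x_{i_t}$, unrolling (1) gives $v_T=Mv_0+\sum_t\pm\Psi_{i_t}c_t$. Hence

$$\mathbb E\|v_T\|^2=\mathbb E\|Mv_0\|^2+\mathbb E\sum_t\Psi_{i_t}^2\|c_t\|^2. \tag{2}$$

We call the two terms the *bias* and the *variance*. Parts (b) and (c) of the next lemma are standard (Cesa-Bianchi et al., 1996; Strohmer & Vershynin, 2009).

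**Lemma 1.**

(a) $\sum_tc_tx_{i_t}^\top=I-M$ and $\sum_tc_tc_t^\top\preceq I$.

(b) $\mathbb E\|Mv-\theta\|^2\le\|v-\theta\|^2+\theta^\top G\theta$ for all $v,\theta$.

(c) If $H_t\succeq\lambda I$, then step $t$ multiplies the bias by at most $1-\lambda$.

*Proof.* Write $x=x_{i_t}$ and $\eta=\eta_t$. For (a), sum over $t$ the relations $M_{t+1}-M_t=c_tx^\top$ and

$$M_{t+1}M_{t+1}^\top-M_tM_t^\top=(2\eta-\eta^2)M_{t+1}xx^\top M_{t+1}^\top\succeq c_tc_t^\top .$$

For (b), applying $I-\eta xx^\top$ to $v$ changes $\|v-\theta\|^2$ by at most $-\eta(x^\top v)^2+2\eta(x^\top v)(x^\top\theta)\le\eta(x^\top\theta)^2$. Part (c) follows from $\mathbb E(I-\eta xx^\top)^2\preceq I-H_t$. ∎

#### Fading out the hard examples is nearly optimal

Here we show that any curriculum can be replaced, at logarithmic cost, by one whose dependence on time is governed by the difficulty scores alone.

Fix a curriculum of length $T$ that reaches accuracy $\varepsilon$, and let $p_i=n_i/T$ be its average sampling frequencies. For $\kappa>0$ define

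$$D_\kappa(i)=\frac{\kappa}{\kappa+\Psi_i^2},\qquad Q_\kappa=\sum_ip_iD_\kappa(i)\,x_ix_i^\top .$$

Step sizes of the form $D_\kappa$ were derived by Marshall & Mickelin (2023) for a single noise level. The next lemma, a Gauss–Markov argument, shows that the success of the curriculum constrains all the matrices $Q_\kappa$ at once.

**Lemma 2.** There is a matrix $S\succeq0$ with $\operatorname{tr}S\le2\varepsilon$ such that $TQ_\kappa\succeq(2I+S/\kappa)^{-1}$ for every $\kappa>0$.

*Proof.* By (2), $\|\mathbb EM\|\le\sqrt\varepsilon\le1/4$. So $B=I-\mathbb EM$ satisfies $\|B^{-1}\|^2\le2$. Also by (2), $S_0=\mathbb E\sum_t\Psi_{i_t}^2c_tc_t^\top$ has trace at most $\varepsilon$. Put $S=B^{-1}S_0B^{-\top}$.

For vectors $g,z$ and $b=B^{-\top}g$, Lemma 1(a) gives $g^\top z=\mathbb E\sum_t(b^\top c_t)(x_{i_t}^\top z)$. By the Cauchy–Schwarz inequality and Lemma 1(a) again,

$$(g^\top z)^2\le\mathbb E\sum_t\Big(1+\frac{\Psi_{i_t}^2}{\kappa}\Big)(b^\top c_t)^2\cdot Tz^\top Q_\kappa z\le g^\top(2I+S/\kappa)g\cdot Tz^\top Q_\kappa z .$$

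Take $g=(2I+S/\kappa)^{-1}z$. ∎

Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $S$, and let $s(\kappa)=\#\{j:\nu_j>8\kappa\}$. By monotonicity of eigenvalues,

$$Q_\kappa\text{ has at most }s(\kappa)\text{ eigenvalues below }\tfrac1{10T}. \tag{3}$$

Next we track second moments, as is usual for least squares (e.g., Jain et al., 2017). A step with random pair $(i,\eta)$ and $H=\mathbb E[\eta x_ix_i^\top]$ maps $C=\mathbb E[vv^\top]$ to

$$\mathcal F(C)=\mathcal A(C)+\mathbb E[\eta^2\Psi_i^2x_ix_i^\top],\qquad \mathcal A(C)=\mathbb E[(I-\eta x_ix_i^\top)C(I-\eta x_ix_i^\top)].$$

The map $\mathcal A$ is linear and monotone, and it does not increase the trace of a positive semidefinite matrix.

**Lemma 3.** Suppose that $\eta\le\gamma D_\kappa(i)$ almost surely, where $\gamma\le2$. If $0\preceq C\preceq\kappa I$, then

$$\mathcal F(C)\preceq C-HC-CH+\gamma\kappa H\qquad\text{and}\qquad\mathcal F(C)\preceq\kappa I .$$

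*Proof.* We have $\mathcal F(C)=C-HC-CH+\mathbb E[\eta^2(x_i^\top Cx_i+\Psi_i^2)x_ix_i^\top]$ and $\eta(\kappa+\Psi_i^2)\le\gamma\kappa$. This gives the first claim. Then $\mathcal F(C)\preceq\mathcal F(\kappa I)\preceq\kappa I-(2-\gamma)\kappa H$. ∎

**Theorem 1.** Let some curriculum of length $T$, with average frequencies $p$, reach accuracy $\varepsilon$. Let $\rho\ge1$. Sample points independently from $p$ during $N=\lceil\log_2(2d/\varepsilon)\rceil$ stages of $\tau=\lceil40\rho T\rceil$ steps each. In stage $l=0,\dots,N-1$, put $\kappa_l=2^{-l}$ and give point $i$ a step size $\eta_l(i)$ with

$$\frac{D_{\kappa_l}(i)}{4\rho}\le\eta_l(i)\le\frac{D_{\kappa_l}(i)}4. \tag{4}$$

This curriculum reaches accuracy $\varepsilon$.

*Proof.* Consider one stage, with parameter $\kappa$ and matrix $H\succeq Q_\kappa/(4\rho)$. Let $P$ project onto the eigenvectors of $H$ with eigenvalue below $1/\tau$. By (3), $\operatorname{tr}P\le s(\kappa)$.

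We iterate Lemma 3 with $\gamma=1/4$, using $C-HC-CH\preceq(I-H)C(I-H)$. This gives

$$\mathcal F^\tau(\kappa I)\preceq\kappa(I-H)^{2\tau}+\frac\kappa4\sum_{t<\tau}H(I-H)^{2t}\preceq\kappa(e^{-2}I+P)+\frac\kappa4I\preceq\frac\kappa2I+\kappa P .$$

Suppose the stage begins with $C\preceq\kappa I+E$, where $E\succeq0$. It then ends with $C\preceq\frac\kappa2I+E'$, where $E'=\mathcal A^\tau(E)+\kappa P$ has trace at most $\operatorname{tr}E+\kappa s(\kappa)$. Initially $C\preceq I$ and $E=0$. Therefore

$$\mathbb E\|v_{N\tau}\|^2\le d\,2^{-N}+\sum_l\kappa_ls(\kappa_l)\le\frac\varepsilon2+\sum_j\ \sum_{l:\,\kappa_l<\nu_j/8}\kappa_l\le\frac\varepsilon2+\frac{\operatorname{tr}S}4\le\varepsilon .\qquad∎$$

For uniform $p$ the rule needs no knowledge of the inputs. It still competes with every curriculum of length $T$ that uses all points equally often.

**Corollary 1.** $T_{\rm hard}\le40\lceil\log_2(2d/\varepsilon)\rceil\,T_{\rm opt}$. If only scores with $\Psi_i^2\le\hat\Psi_i^2\le\rho\Psi_i^2$ are available, using them in the rule costs a further factor $O(\rho)$.

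*Proof.* Take $\eta_l=D_{\kappa_l}/4$. When $\Psi_j>\Psi_i$, the ratio $D_\kappa(j)/D_\kappa(i)$ decreases as $\kappa$ decreases, so the rule is hard-first. The steps $\kappa_l/(4\kappa_l+4\hat\Psi_i^2)$ satisfy (4). ∎

**Corollary 2.** If all difficulties are positive and within a factor $\rho$ of each other, then $T_{\rm stat}=O(\rho\log(d/\varepsilon))\,T_{\rm opt}$. This is achieved with step sizes proportional to $1/\Psi_i$.

*Proof.* The logarithm of $\kappa\Psi/(\kappa+\Psi^2)$ is 1-Lipschitz in $\log\Psi$. So the numbers $\Psi_iD_\kappa(i)$ are within a factor $\rho$ of each other. The stationary choice $\eta_l(i)=\frac1{4\Psi_i}\min_j\Psi_jD_{\kappa_l}(j)$ therefore satisfies (4). ∎

**Corollary 3.** If every input occurs with every difficulty, as when the two are independent, then $T_{\rm stat}=O(\log(d/\varepsilon))\,T_{\rm opt}$.

*Proof.* In an optimal curriculum, replace each point by the easiest point with the same input. By (2) the error does not increase. All points now used are equally difficult, so the rule $\eta_l=D_{\kappa_l}/4$ is stationary. ∎

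#### Fixed weights lose at most a factor of order $\sqrt d$

We now freeze $\kappa$. A small $\kappa$ slows the directions that are learned from hard points. A large $\kappa$ admits noise into all the other directions, where it must be averaged out. The next theorem balances these two costs.

**Theorem 2.** On every training set, $T_{\rm easy}\le T_{\rm stat}=O(L+\sqrt{dL})\,T_{\rm opt}$.

*Proof.* Take $p$ and $S$ from an optimal curriculum, and let $T=T_{\rm opt}$. Put $R=\max(1,\sqrt{d/L})$ and $\kappa=\varepsilon/R$. Sample from $p$ and use the steps $\gamma D_\kappa(i)/2$, where the multiplier $\gamma\le1$ depends only on time. This curriculum is stationary.

Let $H=Q_\kappa/2\preceq I/2$. By Lemma 2, $H\succeq I/(8RT)$. By (3), at most $s(\kappa)\le\varepsilon/(4\kappa)$ eigenvalues of $H$ are below $h_0=1/(20T)$.

First take $\lceil8RT\ln(4/\varepsilon)\rceil$ steps with $\gamma=1$. By Lemma 1(c) the bias is then at most $\varepsilon/4$, and it never increases. Then take $\tau=\lceil40Td/R\rceil$ steps with $\gamma_t=1/(1+h_0t)$, for $t=0,\dots,\tau-1$.

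The variance is the trace of the second moment $C$ of the run started at $v_0=0$. By Lemma 3, $C\preceq\kappa I$ throughout. So the eigenvectors of $H$ with eigenvalue below $h_0$ contribute at most $\varepsilon/4$ in total.

Let $u$ be a unit eigenvector with eigenvalue $h\ge h_0$, and let $\omega_t=u^\top Cu$ after $t$ steps of the second phase. We claim that $\omega_t\le\kappa\gamma_t$. This holds at $t=0$. By Lemma 3 and induction,

$$\omega_{t+1}\le(1-2\gamma_th)\,\omega_t+\kappa\gamma_t^2h\le\kappa\gamma_t(1-\gamma_th_0)\le\frac{\kappa\gamma_t}{1+\gamma_th_0}=\kappa\gamma_{t+1}.$$

These eigenvectors contribute at most $d\kappa/(h_0\tau)\le\varepsilon/2$. The total error is thus at most $\varepsilon$, and the length is $O(T(RL+d/R))=O(T(L+\sqrt{dL}))$. ∎

## 3. Training sets on which the order matters

By Corollaries 2 and 3, a polynomial gap requires widely spread difficulties that depend on the input. Section 3.1 describes such training sets, and Section 3.2 proves lower bounds on them.

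### 3.1 Construction

#### The training points

Fix an integer $k\ge2$ and reals $1\le m\le\mu$. Take an orthonormal basis consisting of $o,q,q'$ and $e_j,z_j,f_j$ for $j=1,\dots,k$. Write $\bar e=k^{-1/2}\sum_je_j$ and $\langle v\rangle=v/\|v\|$, and put $\Psi^2=\varepsilon/16$.

The *basic set* has dimension $3k+3$ and two levels of difficulty.

- The **hard** points, of difficulty $\Psi$, have inputs
$$e_j,\qquad o,\qquad q',\qquad \ell_\pm=\Big\langle\sqrt k\,o-\bar e+\frac{q\pm q'/2}{\sqrt\mu}\Big\rangle .$$
- The **easy** points, of difficulty $\Psi/\sqrt k$, have inputs
$$z_j,\qquad f_j,\qquad s_j=\langle\sqrt m\,z_j-e_j\rangle,\qquad s_{j\pm}=\langle\sqrt m\,z_j\pm f_j/2\rangle .$$

The *extended set* has dimension $5k+3$. With $K=\mu/m$, it adds basis vectors $u_j,u_j'$ and easy points with inputs

$$u_j',\qquad \ell_{j\pm}=\langle\sqrt K\,e_j-(u_j\pm u_j'/2)\rangle .$$

The idea is as follows. An error along $e_j$ can be corrected at once by the hard point $e_j$, or $m$ times more slowly through the easy point $s_j$. The coordinate $q$ is seen only together with $\bar e$, so learning it requires correcting most of the $e_j$ about $\mu$ times. A fast learner must do this with hard points, which leaves noise in $\Omega(k)$ coordinates. The easy points can remove that noise only if they come afterwards.

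#### Fast schedules

The pairs marked $\pm$ let a curriculum cancel the bias exactly, which saves a logarithmic factor.

**Lemma 4.** Let $X_+$ and $X_-$ be sets of inputs, and let $P_\pm$ project onto their orthogonal complements. Suppose each set carries a distribution whose second moment is at least $\lambda$ on the span of that set. If a unit vector $u$ satisfies $u^\top P_+P_-u\le-1/18$, then some deterministic sequence of $O(1/\lambda)$ steps on $X_+\cup X_-$ has a linear part $F$ with $u^\top Fu=0$.

*Proof.* Take $\lceil8/\lambda\rceil$ random steps on $X_\pm$ with $\eta=1$. Lemma 1(c), applied within the span, gives $\mathbb E\|Mv-P_\pm v\|^2\le e^{-8}<40^{-2}$ for $\|v\|\le1$. So there are realizations $F_-$ and $F_+$ with

$$\|F_-u-P_-u\|\le\tfrac1{40},\qquad\|F_+P_-u-P_+P_-u\|\le\tfrac1{40}.$$

Since $\|F_+\|\le1$, we get $u^\top F_+F_-u\le-\frac1{18}+\frac1{20}<0$. Now replace all step sizes by a common $\eta\in[0,1]$. This quantity is continuous in $\eta$ and equals $1$ at $\eta=0$, so it vanishes for some $\eta$. ∎

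We say that a deterministic sequence *erases* a subspace $W$ if its inputs lie in $W$ and its linear part vanishes on $W$. Its linear part is then the projection onto $W^\perp$.

**Lemma 5.**

(a) $O(m)$ easy steps erase $W_j=\operatorname{span}(e_j,z_j,f_j)$.

(b) $O(k\mu)$ hard steps erase $W_0=\operatorname{span}(e_1,\dots,e_k,o,q,q')$.

(c) In the extended set, $O(\mu)$ easy steps erase $W_j\oplus\operatorname{span}(u_j,u_j')$.

*Proof.* In each case we give a unit vector $u$ and a sequence whose linear part $\Pi$ equals $uu^\top$ on the subspace, and we apply Lemma 4. Then $\Pi F\Pi$ vanishes on the subspace.

(a) Take $u=e_j$, and let $\Pi$ consist of steps of size 1 on $z_j$ and $f_j$. Take $X_\pm=\{s_j,s_{j\pm}\}$. The inner product of these two inputs lies between $0$ and $\sqrt{m/(m+1)}$, so the uniform distribution has $\lambda=\Omega(1/m)$. Within $W_j$, the orthogonal complement of $X_\pm$ is spanned by $e_j+z_j/\sqrt m\mp2f_j$. Hence

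$$u^\top P_+P_-u=-\frac{3-1/m}{(5+1/m)^2}\le-\frac1{18}.$$

(b) Take $u=q$, and let $\Pi$ consist of steps of size 1 on $e_1,\dots,e_k,o,q'$. Take $X_\pm=\{e_1,\dots,e_k,o,\ell_\pm\}$. Its complement within $W_0$ is spanned by $q\mp2q'$, so $u^\top P_+P_-u=-3/25$.

Give probability $1/3$ to each of $o$ and $\ell_\pm$, and $1/(3k)$ to each $e_j$. The definition of $\ell_\pm$ gives

$$((q\pm q'/2)^\top v)^2=O(\mu)\big[k(\ell_\pm^\top v)^2+k(o^\top v)^2+\textstyle\sum_j(e_j^\top v)^2\big].$$

The same bound then holds for $\|v\|^2$ when $v\in\operatorname{span}X_\pm$. So $\lambda=\Omega(1/(k\mu))$.

(c) Take $u=u_j$, and let $\Pi$ be the sequence from (a) followed by a step of size 1 on $u_j'$. Take $X_\pm=\{z_j,s_j,\ell_{j\pm}\}$. As in (b), $u^\top P_+P_-u=-3/25$.

Let $\delta$ be the largest of the three numbers $|x^\top v|$, $x\in X_\pm$. Then $|e_j^\top v|=O(\sqrt m\,\delta)$ and $|(u_j\pm u_j'/2)^\top v|=O(\sqrt{mK}\,\delta)$. So the uniform distribution has $\lambda=\Omega(1/\mu)$. ∎

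### 3.2 Lower bounds

#### Noise enters through many hard points

We measure the influence of point $i$ by its *response* $g_i$. This is the final value of the recursion

$$g(0)=0,\qquad g(t)=(I-H_t)\,g(t-1)+r_{t,i}\,x_i. \tag{5}$$

Equivalently, $g(t)$ is the expected iterate from the origin when point $i$ has label $1$ and all other points have label $0$.

**Lemma 6.** The variance is at least $\sum_{i:\,n_i>0}\Psi_i^2\|g_i\|^2/n_i$.

*Proof.* Since the steps are independent, $g_i=\mathbb E\sum_{t:\,i_t=i}c_t$. By the Cauchy–Schwarz inequality, $\|g_i\|^2\le n_i\,\mathbb E\sum_{t:\,i_t=i}\|c_t\|^2$. Now use (2). ∎

Let $A_j$ and $B_j$ be the total weights of the points $e_j$ and $s_j$. For $J\subseteq\{1,\dots,k\}$ with $|J|\ge k/2$, define

$$\theta_J=q+\beta\sum_{j\in J}(e_j+\sqrt K\,u_j),\qquad\beta=\frac{\sqrt{k/\mu}}{|J|},$$

omitting the terms $u_j$ in the basic set.

**Lemma 7.** Let $\sigma>0$, and suppose that $\theta_J^\top G\theta_J\ge\sigma$ for all such $J$. Then $T\ge\sigma k\mu$. If also $T\le\sigma km\mu/8$, then at least $k/4$ indices $j$ satisfy

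$$A_j\ge\sigma\mu/4,\qquad B_j\le4T/k,\qquad n_{e_j}\le4T/k. \tag{6}$$

*Proof.* The vector $\theta_J$ is orthogonal to every input except $e_j$ and $s_j$ with $j\in J$. Hence

$$\sum_{j\in J}(A_j+B_j/m)\ge\sigma/\beta^2=\sigma\mu|J|^2/k. \tag{7}$$

Taking $|J|=k$ proves the first claim.

Now let $J=\{j:A_j<\sigma\mu/4\}$. If $|J|\ge k/2$, then (7) gives $T/m>\sigma\mu|J|/4\ge\sigma k\mu/8$, a contradiction. So more than $k/2$ indices have $A_j\ge\sigma\mu/4$. Fewer than $k/4$ indices have $n_{e_j}+n_{s_j}>4T/k$, and $B_j\le n_{s_j}$. ∎

#### Every easy-first curriculum can be slow

We can now prove the main result. Its lower bound holds even for a curriculum that is designed for one known starting point.

**Theorem 3.** Consider the basic set with $k\ge1024$ and $m=\mu=\sqrt k$.

(a) A curriculum of length $O(k^{3/2})$, which presents only hard points and then only easy points, has $\mathbb E\|v_T\|^2\le\varepsilon$ from every starting point.

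(b) Every easy-first curriculum with $\mathbb E\|v_T\|^2\le\varepsilon$ from the starting point $v_0=q$ has $T\ge k^2/1024$.

*Proof of (a).* Erase $W_0$, and then erase $W_1,\dots,W_k$. By Lemma 5 this takes $O(k\mu+km)$ steps, and the linear part is zero.

By Lemma 3 with $\gamma=2$, the noise of the hard phase has second moment at most $\Psi^2I$. Only its three coordinates $o,q,q'$ survive the easy phase. The noise of the easy phase has second moment at most $(\Psi^2/k)I$ and lies in $3k$ coordinates. The error is therefore at most $6\Psi^2\le\varepsilon$.

*Proof of (b).* Suppose that $T<ck^2$, where $c=1/1024$.

*Step 1: many hard points have large weight.* We have $\|\mathbb EMq\|\le1/4$, $\|\theta_J\|\ge1$ and $\|q-\theta_J\|^2\le2/\mu\le1/16$. Lemma 1(b) gives

$$\theta_J^\top G\theta_J\ge\tfrac9{16}-\tfrac1{16}=\tfrac12 .$$

So at least $k/4$ indices satisfy (6) with $\sigma=1/2$. Fix one of them, $j$. Then

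$$A_j\ge\mu/8\ge4,\qquad \frac{B_j}{mA_j}\le32c. \tag{8}$$

Let $g(t)$ be the recursion (5) for the point $e_j$. We will show that $e_j^\top g(T)\ge1/2$.

*Step 2: a maximum principle.* On $W_j$ use the rescaled coordinates

$$\alpha=e_j^\top g,\qquad\zeta=\sqrt m\,z_j^\top g,\qquad\varphi=f_j^\top g/2 .$$

Steps of size 1, with label $1$ on $e_j$ and label $0$ elsewhere, act as follows.

| Input | Effect |
|---|---|
| $e_j$ | $\alpha\leftarrow1$ |
| $z_j$ | $\zeta\leftarrow0$ |
| $f_j$ | $\varphi\leftarrow0$ |
| $s_j$ | $\alpha,\zeta\leftarrow(m\alpha+\zeta)/(m+1)$ |
| $s_{j\pm}$ | $\zeta\leftarrow(\zeta\mp4m\varphi)/(4m+1)$ and $\varphi\leftarrow(4m\varphi\mp\zeta)/(4m+1)$ |

None of these increases $\max(1,|\alpha|,|\zeta|,|\varphi|)$. The only other inputs that are not orthogonal to $W_j$ are $\ell_\pm$. At time $t$ they change $\alpha$ by

$$\pi_t=-\sum_\pm r_{t,\ell_\pm}\,\delta_{t\pm}\,\ell_\pm^\top e_j,\qquad\text{where }\ \delta_{t\pm}=\ell_\pm^\top g(t-1)\ \text{ and }\ |\ell_\pm^\top e_j|\le1/k,$$

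and they leave $\zeta$ and $\varphi$ unchanged. One step of (5) is a convex combination of steps of size 1 and the identity. Hence

$$\Lambda:=\max_t\max(1,|\alpha_t|,|\zeta_t|,|\varphi_t|)\le1+\sum_t|\pi_t|. \tag{9}$$

*Step 3: the points $\ell_\pm$ have little effect.* Let $g^\perp$ be the component of $g$ orthogonal to $W_j$. Inputs in $W_j$ do not change it. Any other input $x$ has label $0$, and its component in $W_j$ is $(x^\top e_j)e_j$. With $\delta=x^\top g$, a step of size 1 on $x$ changes $\|g^\perp\|^2$ by at most

$$\delta^2-2\delta\big(\delta-\alpha\,x^\top e_j\big)\le-\delta^2/2+2\alpha^2(x^\top e_j)^2 .$$

By convexity, step $t$ of (5) changes $\|g^\perp\|^2$ by at most the sum of these bounds, weighted by $r_{t,i}$. Since $g^\perp(0)=0$, summing over $t$ gives

$$\sum_{t,\pm}r_{t,\ell_\pm}\delta_{t\pm}^2\le4T\Lambda^2/k^2 .$$

By the Cauchy–Schwarz inequality, $\sum_t|\pi_t|\le2T\Lambda/k^2\le2c\Lambda$. Together with (9), this yields $\Lambda\le2$ and $\sum_t|\pi_t|\le4c$.

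*Step 4: the order.* Let $a_t$ and $b_t$ be the weights of $e_j$ and $s_j$ at time $t$. Then

$$1-\alpha_t=(1-a_t)(1-\alpha_{t-1})-b_t\frac{\zeta_{t-1}-\alpha_{t-1}}{m+1}-\pi_t .$$

Put $\chi_t=\prod_{s>t}(1-a_s)$. Unrolling, and using $|\zeta-\alpha|\le4$, we get

$$1-\alpha_T\le e^{-A_j}+\frac4m\sum_t\chi_tb_t+4c .$$

The point $s_j$ is easier than $e_j$. So Definition 2 gives $\sum_{s>t}b_s\le(B_j/A_j)\sum_{s>t}a_s$ for every $t\ge0$. The sequence $\chi_t$ is nonnegative and nondecreasing. Summation by parts therefore gives

$$\sum_t\chi_tb_t\le\frac{B_j}{A_j}\sum_t\chi_ta_t\le\frac{B_j}{A_j},$$

where the last sum telescopes. By (8), $1-\alpha_T\le e^{-4}+132c<1/2$.

*Step 5: the variance.* At least $k/4$ hard points have a response of norm at least $1/2$ and are presented at most $4T/k$ times in expectation. By Lemma 6 the variance is at least

$$\frac{\Psi^2k^2}{64T}=\frac{\varepsilon k^2}{1024\,T}>\varepsilon ,$$

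a contradiction. ∎

Theorems 2 and 3 together give the price of the easy-first order.

**Corollary 4.** For fixed $\varepsilon$, the supremum of $T_{\rm easy}/T_{\rm opt}$ over training sets of dimension at most $d$ is $\Theta(\sqrt d)$. The same holds for $T_{\rm easy}/T_{\rm hard}$. Only the constant in the upper bound depends on $\varepsilon$.

The two difficulties in Theorem 3 have ratio $\rho=\sqrt k$, so Corollary 2 is also tight up to its logarithm. The tuned steps of Lemma 4 are not the source of the gap. By Corollary 1, the fading rule reaches accuracy $\varepsilon$ on this set in $O(k^{3/2}\log(k/\varepsilon))$ steps.

#### Easy-first can attain the largest possible gain

On the extended set, the points $\ell_{j\pm}$ amplify any noise in $e_j$ into $u_j$. An easy-first curriculum can finish with these points before the noise arrives. A stationary curriculum cannot, and this makes Theorem 2 tight for $T_{\rm stat}$ in both $d$ and $\varepsilon$.

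**Theorem 4.** On the extended set with $\mu=k$ and $m=\max(1,\sqrt{k/L})$,

$$T_{\rm easy}=O(k^2)\qquad\text{and}\qquad T_{\rm stat}=\Omega\big(k^2(L+\sqrt{kL})\big).$$

*Proof.* For the upper bound, apply Lemma 5(c) for every $j$, and then Lemma 5(b). Finish with $k$ passes over $e_1,\dots,e_k$, using step size $1/l$ in pass $l$. This curriculum is easy-first, has length $O(k^2)$, and has linear part zero.

By Lemma 3, the $4k$ coordinates $z_j,f_j,u_j,u_j'$ have variance at most $\Psi^2/k$ each, and $o,q,q'$ have variance at most $\Psi^2$ each. Each coordinate $e_j$ ends as the mean of $k$ labels, with variance $\Psi^2/k$. The total is at most $8\Psi^2\le\varepsilon$.

For the lower bound, let a stationary curriculum reach accuracy $\varepsilon$. Then $r_{t,i}=\gamma_tR_i(T)$ and $H_t=\gamma_tG$, with $\sum_t\gamma_t=1$. Let $\lambda$ be the least eigenvalue of $G$. Since $\gamma_t\lambda\le1/d\le1/2$,

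$$\sqrt\varepsilon\ge\|\mathbb EM\|\ge\prod_t(1-\gamma_t\lambda)\ge e^{-2\lambda}.$$

Thus $G\succeq(L/4)I$, and Lemma 7 applies with $\sigma=L/4$. It gives $T\ge Lk^2/4$, which suffices when $k\le L$.

Let $k>L$, so that $Lm=K=\sqrt{kL}$. We may assume that $T\le\sigma km\mu/16=k^2\sqrt{kL}/64$. Then at least $k/4$ indices satisfy (6), and each of them has $B_j/m\le A_j$. Fix such an index $j$.

The recursion (5) for the point $e_j$ has the fixed point $g^*=A_jG^{-1}e_j$. This is the unique minimizer of the squared loss with weights $R_i(T)$, label $1$ on $e_j$ and label $0$ elsewhere. The response is $(I-\mathbb EM)g^*$, whose norm is at least $\frac34\|g^*\|$.

To find $g^*$, first minimize the loss of the points whose inputs lie in $W_j$. After minimizing over the coordinates $z_j$ and $f_j$, this loss has the form $A_j(1-\alpha)^2+b\alpha^2$ with $0\le b\le B_j/m$. So $\alpha\ge1/2$ at the minimum.

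All remaining points are then fitted exactly by giving $u_j$ the coordinate $\sqrt K\alpha$, giving $q$ the coordinate $\sqrt{\mu/k}\,\alpha$, and setting the other coordinates outside $W_j$ to zero. By uniqueness, this vector is $g^*$. Hence the response has squared norm at least $\frac9{16}\cdot\frac K4\ge K/8$.

Lemma 6 now gives $\varepsilon\ge\Psi^2k^2K/(128T)$, that is, $T\ge k^2\sqrt{kL}/2048$. ∎

## 4. Summary and Discussion

We compared complete runs of SGD under curricula built on the ideal difficulty score. When input and difficulty are independent, no schedule improves on the best fixed weighting by more than a logarithmic factor. When they are dependent, the easy-first order can gain a factor of order $\sqrt d$ over every fixed weighting, and it can lose a factor of the same order to its reverse. At fixed accuracy, neither factor can be larger.

The score itself proves to be the right quantity to transfer. Given how often each point is to be sampled, it is all that a nearly optimal schedule needs to know about the point. That schedule uses the hard points early, while the learner's error is still comparable to their noise, and weights them down afterwards.

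Our results concern the last iterate of plain SGD, with steps that do not overshoot and with schedules fixed in advance. Rules that read the current loss, as in the second theorem of Weinshall et al. (2018), obtain information about the sign of the noise and are not covered. Momentum and iterate averaging are not covered either. The dependence of the worst ratio $T_{\rm easy}/T_{\rm opt}$ on $\varepsilon$ also remains open between our bounds $\Omega(\sqrt d)$ and $O(L+\sqrt{dL})$.
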